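# Optimal Proximal Matrices for the Alternating Direction Method of Multipliers in Structured Convex Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximal term in the alternating direction method of multipliers (ADMM) is usually regarded as a price paid for cheaper subproblems. For this reason Gu and Yamashita use the BFGS update to drive it toward zero. We ask whether zero is the right target, and what the best target achieves. Near a nondegenerate solution of a polyhedrally regularized least squares problem, we give a necessary and sufficient condition for zero to be optimal, provided that the slowest mode of the classical ADMM is simple. For every such problem, with or without a simple mode, the optimal time constant lies between $\kappa/(2n)$ and $13\kappa$ for an explicit number $\kappa$, and we construct a matrix that meets the upper bound. The classical ADMM may need order $\kappa^2$. For a general convex regularizer with error bound constant $\Gamma$, one fixed proximal matrix on a doubled problem halves the error in $O(\Gamma\log\Gamma)$ iterations without restarts. Order $\Gamma$ is necessary, even for variable metrics with summable increases. Explicit Lasso problems show that the local bounds are sharp in order, and that a single BFGS update can square the time constant.

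## 1 Introduction

The subject of this paper is the regularized least squares problem

$$\text{minimize}\quad \tfrac12\|Ax-b\|^2+g(x),\qquad x\in\mathbb R^n,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $g$ is closed, proper and convex. Put $f(x)=\frac12\|Ax-b\|^2$ and introduce a copy $y$ of $x$. The augmented Lagrangian with penalty $\beta>0$ is

$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,x-y\rangle+\tfrac\beta2\|x-y\|^2 .$$

We assume that a KKT point exists. Given matrices $T_k\succeq0$, the variable metric semi-proximal ADMM is

$$\begin{cases}x^{k+1}=\arg\min_x\ \mathcal L_\beta(x,y^k,\lambda^k)+\frac12\|x-x^k\|_{T_k}^2,\\ y^{k+1}=\arg\min_y\ \mathcal L_\beta(x^{k+1},y,\lambda^k),\\ \lambda^{k+1}=\lambda^k-\beta(x^{k+1}-y^{k+1}).\end{cases}\tag{1.2}$$

The choice $T_k=0$ gives the classical ADMM [8], and a constant $T_k=T$ gives the semi-proximal ADMM [6].

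Let $M=A^\top A+\beta I$. Gu and Yamashita [12] take $T_k=B_k-M$, where $B_k$ is generated by the BFGS update for $M$, and they prove that the update preserves $B_k\succeq M$. An indefinite version appears in [13]. The design rests on the principle that the method is faster when $B_k$ is nearer to $M$. Worst-case bounds support this principle. For example, Liu, Xu and Yin [15] obtain the classical ADMM by minimizing an ergodic bound over one preconditioner of a primal-dual method. But a comparison of upper bounds does not compare the methods themselves. We therefore ask:

> Among all $B\succeq M$, when is $B=M$ the best target, and how fast is the method with the best one?

The local rate of the classical ADMM is well understood [2, 14], and the choice of the penalty or of a penalty matrix is studied in [9, 10]. Under an error bound with constant $\Gamma$, restarted averaging and restarted Halpern iterations reduce the number of iterations per digit from order $\Gamma^2$ to order $\Gamma$ [1, 5]. Those approaches change the penalty or add an outer loop. We keep (1.2) and optimize its actual rate over the proximal matrix. We know of no earlier treatment of this optimization for general data $A$.

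Our results are the following.

1. At a nondegenerate solution, if the slowest mode of the classical ADMM is simple, then $T=0$ is optimal exactly when that mode satisfies $\beta\|y\|>\|\lambda\|$. Otherwise an arbitrarily small matrix of rank one is better (Theorem 2.3).
2. For every nondegenerate problem, the optimal time constant lies in $[\kappa/(2n),13\kappa]$, and an explicit matrix meets the upper bound (Theorem 2.5). Both ends are sharp up to absolute constants. In two cases we find the exact optimum (Theorem 2.6).
3. For general convex $g$, with auxiliary variables allowed, the best number of iterations for halving the error is $\Gamma$ up to a logarithmic factor (Theorems 2.8 and 2.9).

Section 2 contains these results. Section 3 tests their sharpness and the effect of the BFGS update on a Lasso problem, and Section 4 concludes. The proof of Theorem 2.9 is in Appendix A.

**Notations:** $\|\cdot\|$ is the Euclidean norm of a real or complex vector, or the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and $\|x\|_T^2=x^\top Tx$ for real $x$. We write $x^{\mathsf H}$ for the conjugate transpose and $x^\top$ for the plain transpose.

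## 2 ADMM with an optimized proximal matrix and its convergence rate

Replacing $f,g,T_k,\lambda$ by their quotients by $\beta$, we may assume $\beta=1$. We do so in this section and in Appendix A. Put

$$Q=A^\top A,\qquad u^k=-\lambda^k,\qquad z^k=y^k+u^k.$$

For $k\ge1$ we have $u^k\in\partial g(y^k)$, that is, $y^k=\operatorname{prox}_g(z^k)$. We assume this for $k=0$ as well. Then (1.2) becomes

$$\nabla f(x^{k+1})+x^{k+1}+T_k(x^{k+1}-x^k)=y^k-u^k,\qquad z^{k+1}=x^{k+1}+u^k.\tag{2.1}$$

### 2.1 Properties of the local iteration

In Subsections 2.1–2.3 the matrix $T_k=T\succeq0$ is fixed and the following condition holds.

**Condition 2.1.** There are a KKT point $(x^*,x^*,\lambda^*)$ and a subspace $V$, with orthogonal projector $P$, such that

- (i) $\operatorname{prox}_g(z)=x^*+P(z-z^*)$ for all $z$ near $z^*=x^*-\lambda^*$;
- (ii) $A$ is injective on $V$.

For the Lasso, $g=\tau\|\cdot\|_1$, let $V$ be the coordinate subspace of the support of $x^*$. The condition then holds if the columns of $A$ on the support are independent and $|\lambda_j^*|<\tau$ off the support.

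Let $p=\dim V$, and write $x=(x_V,x_\perp)$ according to $V\oplus V^\perp$. Near $(x^*,z^*)$, the iteration (2.1) is linear in the errors. We denote its spectral radius by $\rho(T)$ and call

$$t(T)=\frac{\rho(T)}{1-\rho(T)}$$

its *time constant*. We will see that $\rho(T)<1$. The worst-case asymptotic number of iterations per factor $e$ of accuracy is $1/\log(1/\rho(T))$, which lies between $t(T)$ and $t(T)+1$.

Define the symmetric matrix polynomial

$$\mathcal P_T(\nu)=\nu^2(I-P)-\nu Q+P+T.\tag{2.2}$$

By a *root* of $\mathcal P_T$ we mean a root of its determinant.

**Lemma 2.1.** *The nonzero eigenvalues of the local iteration are the numbers $\mu=\nu/(1+\nu)$, where $\nu$ is a nonzero root of $\mathcal P_T$. The corresponding eigenvectors, or modes, satisfy $\mathcal P_T(\nu)x=0$, $y=Px$ and $u=-\nu(I-P)x$.*

*Proof.* The eigenvalue equations are

$$\mu(Q+I+T)x=Tx+(2P-I)z,\qquad \mu z=\mu x+(I-P)z.$$

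For $\mu\ne0$, the second says that $z_V=x_V$ and $(\mu-1)z_\perp=\mu x_\perp$. If $\mu=1$, then $x\in V$ and $Qx=-(I-P)z$. Hence $x^{\mathsf H}Qx=0$, and $x=z=0$ by Condition 2.1 (ii).

Thus $\mu\neq1$, and $z_\perp=-\nu x_\perp$ with $\nu=\mu/(1-\mu)$. Substituting into the first equation and dividing by $\mu-1$ gives $\mathcal P_T(\nu)x=0$. The steps are reversible, since $\mathcal P_T(-1)\succ0$ excludes $\nu=-1$. ∎

Since $1$ is not an eigenvalue, the KKT point is isolated, and hence unique by convexity. The method converges to a KKT point for each fixed $T\succeq0$ [6, 12]. Every run therefore eventually follows the local iteration.

Partition $Q$ according to $V\oplus V^\perp$ and set

$$R=Q_{11}^{-1},\qquad C=RQ_{12},\qquad D=Q_{22}-Q_{21}RQ_{12}\succeq0,\qquad X=\begin{pmatrix}R^{1/2}&C\\0&-I\end{pmatrix}.$$

Empty blocks have norm zero. We will use factorizations

$$X^\top(P+T)X=(L\ \ E)^\top(L\ \ E),\tag{2.3}$$

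where $L$ has $p$ columns and $E$ has $n-p$ columns. For $T=0$ we may take $(L\ \ E)=(R^{1/2}\ \ C)$. Appending any block of rows $Y$ to this matrix gives (2.3) for $T=X^{-\top}Y^\top YX^{-1}\succeq0$.

**Lemma 2.2.** *Under (2.3), the nonzero roots of $\mathcal P_T$ are the nonzero eigenvalues of*

$$N=\begin{pmatrix}LL^\top&E\\-E^\top&D\end{pmatrix}.$$

*Every eigenvalue $\nu$ of $N$ satisfies $0\le\operatorname{Re}\nu\le\max\{\|L\|^2,\|D\|\}$. If $\nu$ is not real, its eigenvector $(\xi,\eta)$ can be scaled so that $\|\xi\|=\|\eta\|=1$, and then*

$$\|L^\top\xi\|^2\le2\operatorname{Re}\nu,\qquad|\operatorname{Im}\nu|\le\|E\eta\|.\tag{2.4}$$

*Proof.* We have $X^\top QX=\operatorname{diag}(I,D)$ and $X^\top(I-P)X=\operatorname{diag}(0,I)$. So $(\alpha,\eta)$ lies in the kernel of $X^\top\mathcal P_T(\nu)X$ exactly when

$$L^\top(L\alpha+E\eta)=\nu\alpha,\qquad E^\top(L\alpha+E\eta)=\nu D\eta-\nu^2\eta.$$

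For $\nu\neq0$, the substitutions $\xi=(L\alpha+E\eta)/\nu$ and $\alpha=L^\top\xi$ identify this kernel with the eigenspace of $N$.

For an eigenvector put $\sigma=\xi^{\mathsf H}E\eta$. Then

$$\nu\|\xi\|^2=\|L^\top\xi\|^2+\sigma,\qquad\nu\|\eta\|^2=\eta^{\mathsf H}D\eta-\bar\sigma .$$

Taking real and imaginary parts gives

$$(\|\xi\|^2+\|\eta\|^2)\operatorname{Re}\nu=\|L^\top\xi\|^2+\eta^{\mathsf H}D\eta,\qquad \|\xi\|^2\operatorname{Im}\nu=\operatorname{Im}\sigma=\|\eta\|^2\operatorname{Im}\nu .$$

The remaining assertions follow. ∎

By the two lemmas, $t(T)$ is the maximum, over the roots of $\mathcal P_T$, of

$$\phi(\nu)=\frac{|\nu|}{|1+\nu|-|\nu|}=\frac{|\nu|\,(|1+\nu|+|\nu|)}{1+2\operatorname{Re}\nu}.$$

For real $\nu\geq0$ we have $\phi(\nu)=\nu$. For $\nu\neq0$ with $\operatorname{Re}\nu\ge0$,

$$\max\Big\{|\nu|,\ \frac{2|\nu|^2}{1+2\operatorname{Re}\nu}\Big\}\le\phi(\nu)\le\frac{|\nu|+2|\nu|^2}{1+2\operatorname{Re}\nu}\le\frac{|\nu|^2}{\operatorname{Re}\nu},\tag{2.5}$$

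where the last term may be infinite.

### 2.2 Optimality of the classical ADMM

We first decide when $B=M$ is the right target.

**Theorem 2.3.** *Suppose that $t(0)>0$ is attained at a simple root $\nu_0$ of $\mathcal P_0$, and at no root other than $\nu_0$ and $\bar\nu_0$. Let $(x,y,u)$ be the corresponding mode.*

- (i) *If $\|y\|>\|u\|$, then $t(T)\ge t(0)$ for every $T\succeq0$.*
- (ii) *If $\|y\|\le\|u\|$, then there is $h\in\mathbb R^n$ such that $t(\delta hh^\top)<t(0)$ for all small $\delta>0$.*

*Proof.* As $\nu\to+\infty$, the congruence of $\mathcal P_T(\nu)$ by $\operatorname{diag}(\nu^{-1/2}I,\nu^{-1}I)$ tends to $\operatorname{diag}(-Q_{11},I)$. So $\mathcal P_T(\nu)$ has exactly $p$ negative eigenvalues for large $\nu$. Moreover, the degree and leading coefficient of $\det\mathcal P_T$ do not depend on $T$, so the roots depend continuously on $T$.

Since $\nu_0$ is simple, Jacobi's formula shows that the adjugate of $\mathcal P_0(\nu_0)$ is nonzero. By symmetry it is a nonzero multiple of $xx^\top$. The same formula then gives

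$$c:=x^\top\mathcal P_0'(\nu_0)x\neq0.$$

For $T=\delta hh^\top$, the implicit function theorem shows that this root moves to

$$\nu(\delta)=\nu_0-\delta\,(h^\top x)^2/c+O(\delta^2).\tag{2.6}$$

By continuity of the other roots, (ii) follows whenever we can make $|\nu(\delta)/(1+\nu(\delta))|$ decrease to first order. We will use the equation of the mode,

$$Qx=\nu_0(I-P)x+\nu_0^{-1}Px.\tag{2.7}$$

*Case 1: $\nu_0$ is not real.* Multiply (2.7) by $x^{\mathsf H}$ and take imaginary parts. This gives $|\nu_0|\|x_\perp\|=\|x_V\|$, that is, $\|u\|=\|y\|$. So we must prove (ii).

No nonzero real vector satisfies (2.7), as its imaginary part shows. Hence $\operatorname{Re}x$ and $\operatorname{Im}x$ are linearly independent, and $h\mapsto h^\top x$ maps $\mathbb R^n$ onto $\mathbb C$. Choose $h$ with $(h^\top x)^2=c\,\nu_0(1+\nu_0)$. By (2.6), the logarithmic derivative of $\nu(\delta)/(1+\nu(\delta))$ at $\delta=0$ is $-1$. The conjugate root moves in the conjugate way, and (ii) follows.

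*Case 2: $\nu_0$ is real.* Then $\nu_0=t(0)$ is the largest real root. Take $x$ real with $\|x\|=1$. By (2.7),

$$c=2\nu_0\|x_\perp\|^2-x^\top Qx=(\|u\|^2-\|y\|^2)/\nu_0 .$$

If $\|y\|\le\|u\|$, then $c>0$, and (2.6) with $h=x$ proves (ii).

Suppose that $\|y\|>\|u\|$, so that $c<0$. On $(\nu_0,\infty)$ the matrix $\mathcal P_0(\nu)$ is nonsingular, and so it has $p$ negative eigenvalues there. The simple eigenvalue that vanishes at $\nu_0$ has derivative $c<0$, so it is one of these. Therefore $\mathcal P_0(\nu_0)$ has only $p-1$ negative eigenvalues.

Since $\mathcal P_T(\nu_0)\succeq\mathcal P_0(\nu_0)$, the $p$-th smallest eigenvalue of $\mathcal P_T(\nu)$ is nonnegative at $\nu_0$. It is negative for large $\nu$, so it vanishes at some $\nu\ge\nu_0$. Hence $t(T)\ge\nu_0$. ∎

**Remark 2.4.** Along a real mode, $\|y\|/\|u\|$ equals $\|y^{k+1}-y^k\|/\|x^{k+1}-y^{k+1}\|$. The criterion thus compares, up to the factor $\beta$, the two residuals in the stopping rule used in [12]. An oscillating simple slowest mode can always be improved. The sign of $c$ is the classical sign characteristic of a symmetric matrix polynomial [11].

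### 2.3 Construction of a nearly optimal matrix $T$

Define

$$\kappa=\max\{\|R\|,\|C\|,\|D\|\}.$$

For the Lasso with support $S$ and a general penalty $\beta$, this reads

$$\kappa=\max\big\{\beta\|(A_S^\top A_S)^{-1}\|,\ \|A_S^\dagger A_{S^c}\|,\ \beta^{-1}\|(I-A_SA_S^\dagger)A_{S^c}\|^2\big\}.$$

Let $\hat T\succeq0$ be the matrix of rank at most $p$ given by

$$\|x\|_{\hat T}=\big\|(\kappa R^{-1}-I)^{1/2}(x_V+Cx_\perp)-Cx_\perp\big\|.\tag{2.8}$$

In the matrix $N$, the block $E$ produces oscillation and $LL^\top$ produces damping. The cross term in (2.8) couples the two.

**Theorem 2.5.** *Under Condition 2.1,*

- (i) *$t(T)\ge\kappa/(2n-p)$ for every $T\succeq0$;*
- (ii) *$t(\hat T)\le13\kappa$;*
- (iii) *$t(0)\le2\kappa(1+\kappa)$.*

*In particular, every $T\succeq0$ satisfies*

$$t(0)\le4n\,t(T)+8n^2\,t(T)^2.\tag{2.9}$$

*Proof.* (i) Take $(L\ \ E)$ square in (2.3), so that $N$ has order $d=2n-p$. Its spectral radius $r$ is at most $t(T)$ by (2.5). Since $T\succeq0$, we have $L^\top L\succeq R$ and $E^\top E\succeq C^\top C$. The matrix $N_s=\operatorname{diag}(LL^\top,D)$ is positive semidefinite, so

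$$\max\{\|R\|,\|D\|\}\le\|N_s\|_F\le\operatorname{tr}N_s=\operatorname{tr}N\le dr.$$

Moreover,

$$2\|C\|^2\le2\|E\|_F^2=\|N_s\|_F^2-\operatorname{tr}(N^2)\le d^2r^2+dr^2\le2d^2r^2.$$

Thus $\kappa\le dr$.

(ii) The matrix $\hat T$ corresponds to

$$L=\begin{pmatrix}R^{1/2}\\(\kappa I-R)^{1/2}\end{pmatrix},\qquad E=\begin{pmatrix}C\\C\end{pmatrix}.$$

Here $L^\top L=\kappa I$ and $L^\top E=GC$, where $G=R^{1/2}+(\kappa I-R)^{1/2}\succeq\sqrt\kappa\,I$. By Lemma 2.2, every root has $0\le\operatorname{Re}\nu\le\kappa$. Real roots therefore have $\phi(\nu)\le\kappa$.

Let $\nu$ be a nonreal root, with $(\xi,\eta)$ scaled as in Lemma 2.2. Then $(\operatorname{Im}\nu)^2\le2\|C\eta\|^2\le2\kappa^2$, and so $|\nu-\kappa|^2\le3\kappa^2$. Multiplying $LL^\top\xi+E\eta=\nu\xi$ by $L^\top$ gives $GC\eta=(\nu-\kappa)L^\top\xi$. With (2.4) we obtain

$$\kappa(\operatorname{Im}\nu)^2\le2\|GC\eta\|^2=2|\nu-\kappa|^2\|L^\top\xi\|^2\le12\kappa^2\operatorname{Re}\nu .$$

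Hence $|\nu|^2\le13\kappa\operatorname{Re}\nu$, and (2.5) gives $\phi(\nu)\le13\kappa$.

(iii) Take $L=R^{1/2}$ and $E=C$. Each root has $a=\operatorname{Re}\nu\in[0,\kappa]$ and $|\operatorname{Im}\nu|\le\kappa$. By (2.5),

$$\phi(\nu)\le\frac{a+\kappa+2a^2+2\kappa^2}{1+2a}\le a+\kappa+2\kappa^2 .$$

Finally, (2.9) follows from (i) and (iii). ∎

The next theorem shows that no estimate in terms of $\kappa$ and $n$ alone can remove the factor of order $n$ between (i) and (ii).

**Theorem 2.6.** *Under Condition 2.1,*

- (i) *if $p=n$, then $\min_{T\succeq0}t(T)=t(0)=\kappa=1/\lambda_{\min}(Q)$;*
- (ii) *if $p=0$, then $t(0)=\kappa=\lambda_{\max}(Q)$, whereas $\min_{T\succeq0}t(T)=\operatorname{tr}Q/(2n)$.*

*Proof.* (i) Here $N=LL^\top$, so $t(T)=\|L\|^2\ge\|R\|=t(0)$.

(ii) Here $\mathcal P_T(\nu)=\nu^2I-\nu Q+T$, which gives the value of $t(0)$. The $2n$ roots sum to $\operatorname{tr}Q$, so $t(T)\ge\operatorname{tr}Q/(2n)$. By the Schur–Horn theorem, $Q$ has a constant diagonal in some orthonormal basis. In that basis write $Q=U+U^\top$ with $U$ upper triangular, and take $T=U^\top U$. Then

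$$\mathcal P_T(\nu)=(\nu I-U^\top)(\nu I-U),$$

and every root equals $\operatorname{tr}Q/(2n)$. ∎

When $p=0$ and $Q$ has rank one, the lower bound of Theorem 2.5 (i) is attained exactly. The idea of making all roots coincide is familiar from optimal damping [7].

### 2.4 The variable metric semi-proximal ADMM and its global rate

We now drop Condition 2.1 and count iterations from the start of the run. The dimension then disappears from the bounds.

Let $\Psi_T$ be the map $w=(x,z)\mapsto(x^+,z^+)$ defined by (2.1), and put $[w]_T^2=\|x\|_T^2+\|z\|^2$. The following lemma is the known proximal point property of the method [3]. We include its short proof.

**Lemma 2.7.** *Let $w=(x,z)$ be the difference of two points, and let $w^+=(x^+,z^+)$ be the difference of their images under $\Psi_T$. Then*

$$[w^+]_T^2+[w^+-w]_T^2+2\|Ax^+\|^2\le[w]_T^2 .$$

*Proof.* Let $y$ and $u$ also denote differences. Then $T(x-x^+)=Qx^++x^+-y+u$, $z^+=x^++u$ and $z-z^+=y-x^+$. Hence

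$$\langle x^+,T(x-x^+)\rangle+\langle z^+,z-z^+\rangle=\|Ax^+\|^2+\langle u,y\rangle\ge\|Ax^+\|^2$$

by monotonicity of $\partial g$. Expanding $[w]_T^2=[w^++(w-w^+)]_T^2$ finishes the proof. ∎

Let $\Phi:z\mapsto z^+$ be the map of the classical ADMM. Its set $Z^*$ of fixed points consists of the vectors $x^*-\lambda^*$ arising from KKT points. On a ball centered in $Z^*$, consider the error bound

$$\operatorname{dist}(z,Z^*)\le\Gamma\|z-\Phi(z)\|.\tag{2.10}$$

For polyhedral $g$, the map $\Phi$ is piecewise affine, so each ball admits a finite $\Gamma$ [16]. By Lemma 2.7, the ball is invariant under $\Phi$, and (2.10) implies

$$\operatorname{dist}(\Phi(z),Z^*)^2\le(1-\Gamma^{-2})\operatorname{dist}(z,Z^*)^2.\tag{2.11}$$

The next condition covers all sequences admitted by the convergence theorem of [12]. The matrices may depend on the run.

**Condition 2.2.** For all $k$ we have $0\preceq T_{k+1}\preceq(1+\gamma_k)T_k$, where $\gamma_k\ge0$ and $\prod_k(1+\gamma_k)\le c_\gamma<\infty$.

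In both theorems below we initialize with $x^0=\arg\min_x\mathcal L_\beta(x,y^0,\lambda^0)$, so that $z^0$ determines the starting point.

**Theorem 2.8.** *Under Condition 2.2,*

$$\|z^k-z^0\|\le\sqrt{c_\gamma}\,k\,\|z^0-\Phi(z^0)\|.$$

*Suppose that, from each $z^0$ in a ball centered in $Z^*$, some such sequence $\{T_k\}$ halves the distance to $Z^*$ within $K$ iterations. Then (2.10) holds on that ball with $\Gamma=2\sqrt{c_\gamma}K$, and the classical ADMM halves the distance within $\lceil6c_\gamma K^2\rceil$ iterations.*

*Proof.* By the choice of $x^0$, we have $\Psi_T(w^0)=(x^0,\Phi(z^0))$ for every $T\succeq0$. Put $\delta_k=[w^k-w^0]_{T_k}$. Lemma 2.7 and the triangle inequality give

$$\delta_{k+1}\le\sqrt{1+\gamma_k}\,[w^{k+1}-w^0]_{T_k}\le\sqrt{1+\gamma_k}\,\big(\delta_k+\|z^0-\Phi(z^0)\|\big).$$

Induction proves the first assertion. Halving the distance requires $\|z^k-z^0\|\ge\frac12\operatorname{dist}(z^0,Z^*)$, which gives (2.10). The last assertion follows from (2.11) and $4\log4<6$. ∎

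To meet this lower bound, we append a variable $v\in\mathbb R^n$ that does not interact with $x$:

$$\text{minimize}\quad f(x)+\tfrac\epsilon2\|v\|^2+g(x),\qquad\epsilon=1/\Gamma.\tag{2.12}$$

This is problem (1.1) with the matrix $\operatorname{diag}(A,\sqrt\epsilon I)$. We start $v$, its copy and its multiplier at zero. The classical ADMM then keeps them at zero and gains nothing. For the same reason, the bound of Theorem 2.8 holds for (2.12) with an unchanged right-hand side. Below, $z^k$ denotes the original block of variables.

**Theorem 2.9.** *Let $z^*\in Z^*$, and suppose that (2.10) holds with some $\Gamma\ge2$ on the ball of radius $\sqrt2\|z^0-z^*\|$ about $z^*$. Apply (1.2) to (2.12) with the constant matrix*

$$T=\begin{pmatrix}I&I\\I&I\end{pmatrix}.$$

*Then, for all $k\ge0$,*

$$\operatorname{dist}(z^k,Z^*)\le2\Gamma\exp\Big(-\frac{k}{2400\,\Gamma}\Big)\operatorname{dist}(z^0,Z^*).$$

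The proof is given in Appendix A.

**Remark 2.10.** After eliminating $v^{k+1}$, an iteration costs one proximal step for $g$ and one solve with the fixed matrix $A^\top A+\frac{3+2\epsilon}{2+\epsilon}I$. The variable $v$ acts as a slowly moving proximal center. Zhang and Luo [17] use such a center to obtain convergence on nonconvex problems. Restarted methods [1, 5] reach the same order of linear rate, and do so without the prefactor $\Gamma$. Theorem 2.9 shows that a constant primal proximal matrix of norm two already gives that order.

## 3 Results for a Lasso problem

In this section we restore the penalty and write $t_\beta(T)$. The formulas of Section 2 apply to $A^\top A/\beta$ and $T/\beta$. All comparisons are analytic.

### 3.1 Test problem

For $n\ge3$ and $\theta>1$, consider

$$\min_{x\in\mathbb R^n}\ \tfrac14(x_1+x_2-4)^2+\tfrac{\theta^2}4\big(x_1-x_2+\sqrt2\,\theta x_3\big)^2+\|x\|_1.\tag{3.1}$$

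At $x^*=e_1+e_2$ we have $\nabla f(x^*)=-(e_1+e_2)$. So Condition 2.1 holds with $V=\operatorname{span}\{e_1,e_2\}$. In the basis $e_\pm=(e_1\pm e_2)/\sqrt2$ of $V$, we have $\|Ax\|^2=x_+^2+\theta^2(x_-+\theta x_3)^2$. Therefore

$$R=\operatorname{diag}(\beta,\beta\theta^{-2}),\qquad C=\theta e_-e_3^\top,\qquad D=0.$$

### 3.2 Test I: ADMM with a fixed proximal matrix

**Theorem 3.1.** *For problem (3.1),*

- (i) *$t_\beta(0)\ge\theta^2$ for every $\beta>0$;*
- (ii) *for $\beta=1$ and each fixed $n$, there are matrices $T_\theta\succeq0$ with $t_1(T_\theta)/\theta\to\tan\frac{\pi}{2n-3}$ as $\theta\to\infty$.*

*Proof.* (i) By Lemma 2.2, the nonzero roots are $\beta$ and the two solutions of

$$\nu^2-\beta\theta^{-2}\nu+\theta^2=0.\tag{3.2}$$

If $\beta\ge\theta^2$, the first root suffices. Otherwise the solutions of (3.2) are nonreal, with $|\nu|=\theta$ and $2\operatorname{Re}\nu<1$. Then (2.5) gives $\phi(\nu)\ge\theta^2$.

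(ii) We use the triangular matrix that is extremal in the resolvent estimate of Davies and Simon [4]. Put $q=n-2$ and $d=2q+1$, and index $\mathbb R^d$ by $-q,\dots,q$. Let $J_{ij}=\operatorname{sgn}(i-j)$, and let $\mathbf 1$ be the vector of ones. Then $\mathbf 1\mathbf 1^\top+J$ is lower triangular with unit diagonal.

The skew matrix $J$ interchanges the even and the odd vectors, which form subspaces of dimensions $q+1$ and $q$. In orthonormal bases of these subspaces,

$$\mathbf 1\mathbf 1^\top+J=\begin{pmatrix}aa^\top&F\\-F^\top&0\end{pmatrix}.\tag{3.3}$$

The matrix $J$ maps $(\cos\frac{2\pi j}d)_j$ to $\cot\frac\pi d\,(\sin\frac{2\pi j}d)_j$. This follows by comparing the entries at $j=0$ and using $(Jw)_{j+1}-(Jw)_j=w_j+w_{j+1}$. The cosine vector is orthogonal to $\mathbf 1$ and has the same norm as the sine vector. Take the normalized cosine vector and the normalized negative sine vector as the first vectors of the two bases. Then $a_1=0$, and the first row of $F$ is $F_1=(\cot\frac\pi d,0,\dots,0)$.

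Put $\alpha=\theta\tan\frac\pi d$. The rows of $(R^{1/2}\ \ C)$ are $(1,0,0)$ and $(0,\theta^{-1},\alpha F_1)$, where the last entry is a block of length $q$. Define $T_\theta$ by appending the rows

$$(\sqrt\alpha\,a_i,\ 0,\ \alpha F_i),\qquad i=2,\dots,q+1.$$

As $\theta\to\infty$, the matrix $N/\alpha$ tends to the direct sum of a scalar zero and (3.3). So $d$ eigenvalues of $N$ equal $\alpha(1+o(1))$, and for these $\phi=\alpha(1+o(1))$ by (2.5). The remaining eigenvalue is $o(\alpha)$. It is real, because nonreal eigenvalues occur in conjugate pairs, so its value of $\phi$ is also $o(\alpha)$. ∎

Thus

$$\inf_{\beta>0}t_\beta(0)\ge\Big(\cot^2\frac\pi{2n-3}-o(1)\Big)\,t_1(T_\theta)^2 .$$

Both the square and the factor $n^2$ in (2.9) are therefore necessary, even if the classical ADMM uses its best penalty.

### 3.3 Test II: ADMM with the BFGS update

In the method ADM-BFGS of [12], the matrix $H_k=B_k^{-1}$ is updated by

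$$H_{k+1}=U_kH_kU_k^\top+\frac{s_ks_k^\top}{s_k^\top Ms_k},\qquad U_k=I-\frac{s_ks_k^\top M}{s_k^\top Ms_k},\qquad s_k=x^{k+1}-x^k,$$

and the update is skipped if $s_k=0$. We show that learning $M$ exactly can cost the whole quadratic gain.

**Theorem 3.2.** *In (3.1), let $n=3$, $\beta=\theta$ and $B_0=M+2\beta e_1e_1^\top$. The following hold for all large $\theta$.*

- (i) *If $B_0$ is kept fixed, the time constant is at most $18\theta$.*
- (ii) *Start ADM-BFGS with $B_0$ at $(x^*,x^*+\delta e_1,\lambda^*)$, where $\delta\ne0$ is small. Then $B_k=M$ for all $k\ge1$, and $\|z^k-z^*\|^{1/k}$ tends to a limit $\rho$ with $\rho/(1-\rho)\ge\theta^2$.*

*Proof.* (i) Put $\nu=\theta\zeta$. In the basis $e_+,e_-,e_3$, the polynomial (2.2) is

$$\begin{pmatrix}2-\zeta&1&0\\1&2-\theta^2\zeta&-\theta^3\zeta\\0&-\theta^3\zeta&\theta^2\zeta^2-\theta^4\zeta\end{pmatrix}.$$

Its determinant is

$$\theta^4\zeta\,\big[\zeta^3-2\zeta^2+2\zeta-3+\theta^{-2}\zeta(3-2\zeta)\big].$$

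The limiting cubic is strictly increasing on $\mathbb R$, and its real root $\zeta_0$ lies in $(1.81,1.811)$. Its other two roots have $\operatorname{Re}\zeta=(2-\zeta_0)/2>0$ and $|\zeta|^2=3/\zeta_0$. Hence

$$\frac{|\zeta|^2}{\operatorname{Re}\zeta}=\frac6{\zeta_0(2-\zeta_0)}<18.$$

Continuity of the roots and (2.5) prove (i).

(ii) The first step is $s_0=\beta\delta H_0e_1$. By the Sherman–Morrison formula, $s_0$ is a nonzero multiple of $M^{-1}e_1$, and $H_0-M^{-1}$ is a multiple of $s_0s_0^\top$. The update satisfies

$$H_{k+1}-M^{-1}=U_k(H_k-M^{-1})U_k^\top,\qquad U_ks_k=0.$$

Hence $H_k=M^{-1}$ for all $k\ge1$.

From then on the method is the classical ADMM, started with $z^1-z^*=s_0$. For small $\delta$ it stays in the linear region, since $\Phi$ is nonexpansive. Both $M$ and the local iteration leave the line $\mathbb Re_+$ and the plane $\operatorname{span}\{e_-,e_3\}$ invariant. The vector $e_1$ has a nonzero component in the plane, and hence so does $s_0$.

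On the plane, the iteration has the two conjugate eigenvalues given by (3.2), with time constant at least $\theta^2$. On the line, its time constant is $\theta$. The component in the plane therefore determines the limit. ∎

## 4 Conclusions

The Hessian of the augmented Lagrangian is not always the best target for a proximal ADMM. When the slowest mode is simple, it is the best target exactly when that mode is primal-dominated. On every nondegenerate problem, an explicit matrix gives a time constant linear in $\kappa$, and the largest possible gain over the classical ADMM is described, sharply in order, by (2.9). For general convex regularizers, the error bound constant gives the best halving time up to a logarithm.

These results concern iteration counts. The matrix (2.8) requires the active subspace and does not make the subproblem cheaper. Theorem 2.9 requires an upper estimate of $\Gamma$, and its constant is far from optimized. It remains open whether the logarithm can be removed, and whether a secant update can learn a target such as $M+\hat T$ from the iterates.

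## Appendix A. Global rate of the semi-proximal ADMM on the doubled problem

We first record the iteration and two consequences of Lemma 2.7. Put $c^k=x^k+v^k$, and write $\Delta x^k=x^{k+1}-x^k$, and likewise for the other sequences. Since $g$ does not depend on $v$, the copy of $v$ equals $v$ and its multiplier stays zero. The scheme (2.1) becomes

$$\nabla f(x^{k+1})+x^{k+1}+\Delta c^k=y^k-u^k,\qquad z^{k+1}=x^{k+1}+u^k,\tag{A.1}$$

$$\epsilon v^{k+1}+\Delta v^k+\Delta c^k=0.\tag{A.2}$$

The seminorm of Lemma 2.7 is now the Euclidean norm of $\omega=(c,v,z)$. The fixed points are $(\operatorname{prox}_g\bar z,0,\bar z)$ with $\bar z\in Z^*$. Let $d_k$ be the distance from $\omega^k$ to this closed set, and put

$$a_k=\|\Delta\omega^k\|^2,\qquad S_k=\sum_{j\ge k}a_j .$$

Apply Lemma 2.7 first to an iterate and a nearest fixed point, and then to two consecutive iterates. This gives

$$d_{k+1}^2+a_k+2\epsilon\|v^{k+1}\|^2\le d_k^2,\qquad a_{k+1}+2\epsilon\|\Delta v^{k+1}\|^2\le a_k.\tag{A.3}$$

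The point $x^0=\operatorname{prox}_f(2\operatorname{prox}_gz^0-z^0)$ is a nonexpansive function of $z^0$. Hence $\|\omega^0-\bar\omega\|\le\sqrt2\|z^0-\bar z\|$ for every fixed point $\bar\omega$ with last block $\bar z$. By Lemma 2.7, the sequence $\{\omega^k\}$ is bounded, and all $z^k$ lie in the ball on which (2.10) is assumed. Moreover,

$$S_0\le d_0^2\le2\operatorname{dist}(z^0,Z^*)^2.\tag{A.4}$$

We also use repeatedly that $y$ and $u$ are nonexpansive functions of $z$.

**Proof of Theorem 2.9.** We will show that $S_k\le1200\,\Gamma a_k$. Fix $k$. For a sequence $\{h^j\}$ write $|h|^2=\sum_{j\ge k}\|h^j\|^2$, and put

$$W=\epsilon d_k^2+a_k/\epsilon .$$

*Step 1: the primal increments.* By (A.3) and $\epsilon\le\frac12$,

$$\epsilon^2\sum_{j\ge k}\|v^{j+1}\|^2\le\tfrac12\epsilon d_k^2,\qquad|\Delta v|^2\le a_k+\frac{a_k}{2\epsilon}\le\frac{a_k}\epsilon .$$

By (A.2), $\Delta c^j=-\epsilon v^{j+1}-\Delta v^j$ and $\Delta x^j=-\epsilon v^{j+1}-2\Delta v^j$. The triangle and Cauchy–Schwarz inequalities give

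$$|\Delta v|^2\le W,\qquad|\Delta c|^2\le\tfrac32W,\qquad|\Delta x|^2\le\tfrac92W.\tag{A.5}$$

*Step 2: the multiplier increments.* The proximal term does not act on $u$, so we control $u$ through the Lagrangian. For $j\ge1$ put

$$\ell_j=f(x^j)+g(y^j)+\langle u^j,x^j-y^j\rangle,\qquad r^j=\nabla f(x^j)+u^j.$$

By (A.1), $r^j=-\Delta y^{j-1}-\Delta c^{j-1}$, so $\|r^j\|^2\le2a_{j-1}$. Convexity and $u^j\in\partial g(y^j)$ give, for all $x$ and $y$,

$$f(x)+g(y)+\langle u^j,x-y\rangle\ge\ell_j+\langle r^j,x-x^j\rangle.\tag{A.6}$$

Take $(x,y)=(x^{j+1},y^{j+1})$ and use $\Delta u^j=x^{j+1}-y^{j+1}$. We obtain

$$\|\Delta u^j\|^2\le\ell_{j+1}-\ell_j-\langle r^j,\Delta x^j\rangle.\tag{A.7}$$

Let $(\bar x,0,\bar x+\bar u)$ be a fixed point nearest to $\omega^k$, and let $\ell^*=f(\bar x)+g(\bar x)$. Since $r^j\to0$ and $\{x^j\}$ is bounded, (A.6) with $x=y=\bar x$ gives $\limsup_j\ell_j\le\ell^*$.

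The KKT conditions give $f(x)+g(y)+\langle\bar u,x-y\rangle\ge\ell^*$ for all $x$ and $y$. Hence

$$\ell_{k+1}\ge\ell^*+\langle u^{k+1}-\bar u,\Delta u^k\rangle .$$

Sum (A.7) over $j\ge k+1$ and add $\|\Delta u^k\|^2$ to both sides. This yields

$$|\Delta u|^2\le-\langle u^k-\bar u,\Delta u^k\rangle+\sqrt{2S_k}\,|\Delta x|\le d_k\sqrt{a_k}+3\sqrt{S_kW}\le\tfrac12W+3\sqrt{S_kW}.\tag{A.8}$$

*Step 3: the whole tail.* For $j\ge k+1$ we have $\Delta z^j=\Delta x^j+\Delta u^{j-1}$. Also $a_k\le W/2$. By (A.5) and (A.8),

$$|\Delta z|^2\le a_k+2|\Delta x|^2+2|\Delta u|^2\le\tfrac{21}2W+6\sqrt{S_kW}.$$

Therefore $S_k=|\Delta c|^2+|\Delta v|^2+|\Delta z|^2\le13W+6\sqrt{S_kW}$. Since $S_k$ is finite,

$$S_k\le(3+\sqrt{22})^2\,W\le60\,W.\tag{A.9}$$

*Step 4: the error bound.* By (A.1), $x^{k+1}=\operatorname{prox}_f(y^k-u^k-\Delta c^k)$, whereas $\Phi(z^k)=\operatorname{prox}_f(y^k-u^k)+u^k$. Thus

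$$\|z^k-\Phi(z^k)\|\le\|\Delta z^k\|+\|\Delta c^k\|\le\sqrt{2a_k}.$$

Put $\delta=\Gamma\sqrt{2a_k}$, so that $\sqrt{2a_k}\le\delta/2$. By (2.10), some $\tilde z\in Z^*$ satisfies

$$\|z^k-\tilde z\|\le\delta.\tag{A.10}$$

Let $\tilde x=\operatorname{prox}_g\tilde z$. By (A.2), $\|v^{k+1}\|\le\delta$, and so $\|v^k\|\le\frac32\delta$. The identity

$$c^k-\tilde x=(y^k-\tilde x)+v^{k+1}+(\Delta z^k-\Delta c^k)$$

gives $\|c^k-\tilde x\|\le\frac52\delta$. Consequently

$$d_k^2\le\big(\tfrac{25}4+\tfrac94+1\big)\delta^2=19\,\Gamma^2a_k,\qquad W\le20\,\Gamma a_k .$$

With (A.9), this proves $S_k\le1200\,\Gamma a_k$. Hence

$$S_{k+1}=S_k-a_k\le\Big(1-\frac1{1200\,\Gamma}\Big)S_k$$

for every $k$. Finally, (A.10) and (A.4) give

$$\operatorname{dist}(z^k,Z^*)^2\le2\Gamma^2S_k\le4\Gamma^2\exp\Big(-\frac k{1200\,\Gamma}\Big)\operatorname{dist}(z^0,Z^*)^2 .$$

Taking square roots completes the proof. ∎
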